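# What CLIP Converges To: An Exact Theory of Linear Multimodal Contrastive Learning with Noisy Pairs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contrastive Language-Image Pre-training (CLIP) learns from web data in which many pairs are wrongly matched. Its robustness to such pairs has been explained by linearizing the loss, which turns training into a singular value decomposition (SVD). In this paper we analyze the softmax loss itself, for linear encoders on a finite, high-dimensional sample. (i) We prove that gradient flow converges from almost every initialization. Its limit is asymptotically a truncated SVD of one matrix, in which wrong pairs keep full weight and correct pairs receive a weight that solves a scalar equation. (ii) For Gaussian data, we compute the limiting feature recovery error exactly. (iii) The formula shows that the robustness of the linearized loss does not carry over to CLIP. With $r$ shared features in dimension $d$ and any fixed positive fraction of wrong pairs, the linearized loss needs $n\gg d$ samples, whereas CLIP needs about $r^2d$, up to logarithms. Below this scale, even with far more samples than parameters, every local minimum is asymptotically orthogonal to the true features, although it retrieves unseen pairs perfectly.

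## 1 Introduction

CLIP (Radford et al., 2021) trains two encoders so that each image picks out its own caption from a batch, and each caption its own image. The training pairs come from the web, and a substantial share of the captions are unrelated to their images. A theory of CLIP should say what training converges to and how much these wrong pairs cost.

Nakada et al. (2023) began this program for linear encoders. They showed that each gradient step is a step of an SVD problem whose matrix depends on the current encoders. For the linearized loss this matrix is fixed, and they proved feature recovery from about $d/\eta^2$ samples, where $\eta$ is the fraction of correct pairs. Their guarantee for the softmax loss concerns one SVD step from an accurate initialization, with a modified loss that gives extra weight to the positive pairs. This leaves open where the unmodified loss leads, and whether it is as robust as its linearization.

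We answer both questions. **Our contributions** are as follows.

(i) We characterize all second-order stationary points of the empirical CLIP loss, and hence the limit of gradient flow from almost every initialization. The result allows sub-Gaussian data, an arbitrary fixed pattern of wrong matches, and any temperature.

(ii) In a Gaussian spiked model, we give the exact limiting error as a function of the sample size, dimensions, batch size, noise rate, temperature and penalty.

(iii) We deduce a polynomial gap in sample complexity between CLIP and its linearization, and determine how much regularization closes it.

Section 2 connects the limit of training to SVD. Section 3 studies robustness to noisy pairs, and Section 4 discusses limitations. All proofs are in the appendices.

### 1.1 Related Works

**Multimodal contrastive learning.** The spectral view of contrastive learning was developed by Ji et al. (2023), Tian (2022) and Nakada et al. (2023). Pareek et al. (2025) quantified the gain from data filtering for the linearized loss. Baptista et al. (2025) solved population-level Gaussian problems, and Oko et al. (2025) related near-optimal population loss to approximate sufficiency. Kamai et al. (2026) analyze closed-form alignment objectives and examine the softmax loss by simulation. We know of no earlier global characterization, or exact error formula, for the empirical low-rank softmax loss with noisy pairs.

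**Saturation and memorization.** The softmax loss is known to stop rewarding well-fitted positives (Fürst et al., 2022) and to emphasize noisy ones (Chuang et al., 2022). Liu et al. (2020) describe the analogous effect for label noise. We determine its exact statistical cost for CLIP. Barnfield et al. (2026) and Giorlandino et al. (2026) study how many random pairs a bilinear score can memorize. Our regime has far more samples than parameters, so the failure we find is not memorization.

**Low-rank optimization and spiked matrices.** Our second-order argument adapts that of Ha et al. (2020) to a Hessian that can be controlled only on average over directions. Our formula uses the spiked-matrix transition of Baik et al. (2005) and Benaych-Georges and Nadakuditi (2012). We prove the growing-rank version that we need.

### 1.2 Notation

Limits are as $n\to\infty$. The notation $\lesssim$ hides constants, and $\tilde O(\cdot)$ also hides a fixed power of $\log n$. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, $\lambda_j(M)$ for the $j$-th singular value, and $P_r(M)$ for the top $r$ right singular vectors. Let $\mathrm{SVD}_k(M)$ be a best rank-$k$ approximation, and set
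$$\|M\|_{(k)}=\|\mathrm{SVD}_k(M)\|_F=\sup\{\langle M,D\rangle:\operatorname{rank}D\le k,\ \|D\|_F\le1\}.$$

## 2 The CLIP Loss and SVD

### 2.1 Data Generating Process

**Assumption 2.1.** The vector $(x,y)\in\mathbb R^{d_1}\times\mathbb R^{d_2}$ is a linear image of independent, centered, unit-variance variables with bounded sub-Gaussian norms. Both $x$ and $y$ have identity covariance. The matrix $C=\mathbb E[xy^\top]$ has rank $r$, and its nonzero singular values lie in $[\rho_0,1]$ for a constant $\rho_0>0$.

This includes the model of Nakada et al. (2023) after whitening. Let $U_1^*,U_2^*$ be the left and right singular vectors of $C$, and let $d=\max(d_1,d_2)$.

Take independent copies $(x_j^0,y_j^0)_{j\ge1}$ and a fixed injection $\pi:[n]\to\mathbb N$. We observe $(x_i,y_i)=(x_i^0,y^0_{\pi(i)})$ for $i\in[n]$. Pair $i$ is *correct* if $\pi(i)=i$ and *wrong* otherwise. This covers both shuffled captions (Nakada et al., 2023) and unrelated captions (Pareek et al., 2025).

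Let $\eta$ be the fraction of correct pairs and $p=1-\eta$. Put
$$N=\frac1n\sum_{i\text{ wrong}}x_iy_i^\top,\qquad \nu=\sqrt{pd/n}.$$
The matrix $N$ has mean zero, and $\|N\|\lesssim\nu$ with high probability.

### 2.2 Minimizing the CLIP Loss via Gradient Flow

For encoders $G_k\in\mathbb R^{r\times d_k}$, write $W=G_1^\top G_2$ and $s_{ij}=x_i^\top Wy_j$. Let $B$ be the batch size. The symbols $\mathbf E,\mathbf P$ refer to a uniform index $i\in[n]$ and a uniform $(B-1)$-subset $J\subset[n]\setminus\{i\}$, with the data held fixed. The CLIP loss, averaged over all batches, is
$$\mathcal L(W)=\frac12\mathbf E\log\Big(1+\sum_{j\in J}e^{s_{ij}-s_{ii}}\Big)+\frac12\mathbf E\log\Big(1+\sum_{j\in J}e^{s_{ji}-s_{ii}}\Big)+\frac\lambda2\|W\|_F^2. \tag{2.1}$$
A temperature is absorbed by rescaling $W$. In the parametrization of Nakada et al. (2023), $\lambda$ is the product of the temperature and the penalty weight. We set $a=\lambda+p$.

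**Assumption 2.2.** For a constant $p_0>0$, either $p\ge p_0$ and $\lambda\ge0$, or $p=0$ and $\lambda\ge p_0$. Moreover, for a sufficiently large absolute constant $A$,
$$\delta:=\max\Big\{\frac1r,\ \frac1B,\ \frac{rd}n,\ \frac{Bd}n,\ \frac d{\eta n},\ \frac{d^2}{rn}\Big\}\le(\log n)^{-A}.$$

The third ratio says that samples outnumber parameters. The last ratio is redundant when $r\ge\sqrt d$.

The weight of pair $i$ in the gradient of the first term of (2.1) is
$$\beta=\frac{\sum_{j\in J}e^{s_{ij}}}{e^{s_{ii}}+\sum_{j\in J}e^{s_{ij}}}.$$
Define $\beta'$ likewise for the second term. The total weight of the correct pairs is
$$t(W)=\mathbf E\big[\mathbf 1\{i\text{ correct}\}(\beta+\beta')/2\big]\in(0,\eta).$$
Let $\vartheta(u)=(B-1)/(B-1+e^u)$. We call $(G_1,G_2)$ a *second-order point* if $\mathcal L(G_1^\top G_2)$ has zero gradient and positive semidefinite Hessian there. Every local minimum is such a point.

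**Theorem 2.1.** *Under Assumptions 2.1 and 2.2, the following hold with probability $1-o(1)$.*

*(i) The loss has a global minimizer. Gradient flow on $(G_1,G_2)$ converges to a second-order point from Lebesgue-almost every initialization.*

*(ii) Uniformly over second-order points, with $t=t(W)$ and $S_t=tC+N$, we have $a\|W\|_F\lesssim\sqrt r(t+\nu)$ and*
$$\|aW-S_t\|_F^2\le\|\mathrm{SVD}_r(S_t)-S_t\|_F^2+o\big(r(t+\nu)^2\big). \tag{2.2}$$

*(iii) At these points, with $\mu=\langle W,C\rangle$ and $\tau=2\delta^{1/4}\sqrt r\,\|W\|_F$,*
$$(1-o(1))\,\eta\,\vartheta(\mu+\tau)\le t\le\eta\,\vartheta(\mu-\tau)+o(1/r). \tag{2.3}$$

Without the error terms, the theorem reads
$$aW=\mathrm{SVD}_r(tC+N),\qquad t=\eta\,\vartheta(\langle W,C\rangle).$$
The linearized loss corresponds to $t=\eta$. Under CLIP, the weight of the correct pairs decays exponentially once their mean score $\mu$ exceeds $\log B$. Since $\mu$ sums over $r$ features, a small amount of each feature is enough to reach this level. The noise $N$ keeps its full weight.

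**Remark 2.1.** When $\lambda=0$, whitening loses no generality. Invertible linear changes of $x$ and $y$ map second-order points to second-order points, and the proof of (i) uses only coercivity. The theorem then applies to arbitrary invertible covariances, with (ii) and (iii) read in whitened coordinates.

## 3 Robustness of CLIP to Data Noise

We measure feature recovery by
$$\mathrm{Err}_k=\frac1r\|\sin\Theta(P_r(G_k),U_k^*)\|_F^2\in[0,1],\qquad k=1,2.$$
The statements below hold with probability $1-o(1)$, uniformly over second-order points and for both $k$.

**Corollary 3.1.** *Under Assumptions 2.1 and 2.2, if $\nu=o(\eta)$ and $r\nu=o(a\log B)$, then $\mathrm{Err}_k=o(1)$. In particular, this holds when there are no wrong pairs.*

### 3.1 The Exact Error

**Assumption 3.1.** The vector $(x,y)$ is Gaussian, $d_1=d_2=d$, and $C=\rho\,U_1^*U_2^{*\top}$. Also $r=o(d)$ and $p\ge p_0$.

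Define
$$b_{\rm lin}=\eta\rho\sqrt{\frac n{pd}},\qquad \ell=\log\big(B(1+b_{\rm lin})\big),\qquad \Lambda=\frac{(\lambda+p)\,\ell}{\rho\,r}\sqrt{\frac n{pd}}.$$
Let $b_\Lambda\ge1$ be the unique solution of $b-b^{-3}=\Lambda$.

**Theorem 3.1.** *Under Assumptions 2.1, 2.2 and 3.1, every second-order point of the CLIP loss satisfies*
$$\mathrm{Err}_k=\min\Big\{1,\ \max\big\{b_{\rm lin}^{-2},\ b_\Lambda^{-2}\big\}\Big\}+o(1).$$
*The minimizer of the linearized loss, which is proportional to the rank-$r$ SVD of the sample cross-covariance, has error $\min\{1,b_{\rm lin}^{-2}\}+o(1)$.*

In this model, CLIP therefore never improves on its linearization in the limit. It recovers the features if and only if
$$n\gg\frac d{\eta^2}+\frac{r^2d}{(1+\lambda)^2\ell^2}.$$
The batch size enters only through the logarithm $\ell$. Regularization has a polynomial effect, and $\lambda\ge\eta r$ closes the gap.

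For $\lambda=0$ and fixed $p\in(0,1)$, the limiting error depends only on $\Lambda=\ell\sqrt{pn/d}/(\rho r)$. When $\Lambda$ is of constant order, *cleaner data and stronger correlations both increase the error*. The reason is that the wrong pairs supply the only curvature, $a=p$, while their noise scales as $\sqrt p$. Stronger correlations saturate the correct pairs sooner.

### 3.2 Perfect Retrieval without the Features

**Corollary 3.2.** *In the setting of Theorem 3.1, fix $p\in(0,1)$ and $\lambda\ge0$, and suppose $n=o(r^2d/\log^2n)$. Then the linearized loss has error $o(1)$, while every second-order point of CLIP has error $1-o(1)$.*

*Nevertheless, for any fixed $K$ and a fresh correct pair $(x,y)$, each such point scores $y$ above $n^K$ independent captions with probability $1-o(1)$.*

For example, take $r=B=d^{1/2}$, $n=d^{7/4}$, and one percent wrong pairs. Gradient flow then loses the true features even from almost every starting point near them. For Gaussian data, $\mathrm{Err}_1\to1$ means that no function of $G_1x$ explains a nonvanishing fraction of the variance of $U_1^{*\top}x$. Held-out retrieval accuracy does not reveal this failure.

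## 4 Discussion

The connection between CLIP and SVD holds at the limit of training, with a matrix that can be dominated by the wrong pairs. This causes a polynomial loss in sample efficiency that the linearized loss does not show.

Our results are asymptotic and concern linear encoders with inner-product similarity. Assumption 2.2 requires $B\ll n/d$, so it excludes full-batch training. The exact formula assumes Gaussian data with equal correlations, although Theorem 2.1 does not. We give no convergence time, and early stopping may avoid the failure in Corollary 3.2. Normalized embeddings and nonlinear encoders remain open.

## References

- Baik, Ben Arous, Péché (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.*
- Baptista, Stuart, Tran (2025). A mathematical perspective on contrastive learning. Preprint.
- Barnfield, Kim, Nichani, Lee, Lu (2026). Sharp capacity thresholds in linear associative memory. arXiv:2605.05189.
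- Benaych-Georges, Nadakuditi (2012). The singular values and vectors of low rank perturbations of large rectangular random matrices. *J. Multivariate Anal.*
- Bloemendal, Virág (2016). Limits of spiked random matrices II. *Ann. Probab.*
- Chuang et al. (2022). Robust contrastive learning against noisy views. *CVPR.*
- Fürst et al. (2022). CLOOB: Modern Hopfield networks with InfoLOOB outperform CLIP. *NeurIPS.*
- Giorlandino, Goldt, Maillard (2026). Factual recall in linear associative memories. arXiv:2605.10795.
- Ha, Liu, Barber (2020). An equivalence between critical points for rank constraints versus low-rank factorizations. *SIAM J. Optim.*
- Ji, Deng, Nakada, Zou, Zhang (2023). The power of contrast for feature learning. *JMLR.*
- Kamai, Van Assel, Regev, Perets, Balestriero (2026). When to align, when to predict. arXiv:2606.11190.
- Lee, Panageas, Piliouras, Simchowitz, Jordan, Recht (2019). First-order methods almost always avoid strict saddle points. *Math. Program.*
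- Liu, Niles-Weed, Razavian, Fernandez-Granda (2020). Early-learning regularization prevents memorization of noisy labels. *NeurIPS.*
- Łojasiewicz (1984). Sur les trajectoires du gradient d'une fonction analytique. *Seminari di Geometria*, Bologna.
- Nakada, Gulluk, Deng, Ji, Zou, Zhang (2023). Understanding multimodal contrastive learning and incorporating unpaired data. *AISTATS.*
- Oko, Lin, Cai, Mei (2025). A statistical theory of contrastive pre-training and multimodal generative AI. Preprint.
- Pareek, Oh, Du (2025). Understanding the gain from data filtering in multimodal contrastive learning. arXiv:2512.14230.
- Radford et al. (2021). Learning transferable visual models from natural language supervision. *ICML.*
- Tian (2022). Understanding deep contrastive learning via coordinate-wise optimization. *NeurIPS.*
- Vershynin (2018). *High-Dimensional Probability.* Cambridge University Press.

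# Appendix

Throughout, put $\varepsilon=\sqrt{d/n}$, $\sigma=\|W\|_F$, $\kappa=1-1/B$, $\chi=\mathbf 1\{i\text{ wrong}\}$, and $Z_i=x_iy_i^\top-\mathbb E[x_iy_i^\top]$. Thus $\langle Z_i,W\rangle$ equals $s_{ii}-\mu$ for a correct pair and $s_{ii}$ for a wrong one.

For a direction $D$, write $e_{ij}=x_i^\top Dy_j$ and $M_D=\max_{j\in J}|e_{ij}|$. A bar over scores denotes their average over $j\in J$, and $\bar y$ is the sample mean.

The logarithmic powers in $\tilde O$ do not depend on $A$, so $\tilde O(\delta^{1/8})=o(1)$. We often use $\varepsilon^2\le\delta\min(\eta,1/r)$.

## A Proofs

We work on the event of Lemma B.1. All estimates below are uniform in $W$ and in the directions.

### A.1 Gradient and Hessian

The two logarithmic terms of (2.1) are symmetric. We treat $\mathcal L_1=\mathbf E\log(1+\sum_{j\in J}e^{s_{ij}-s_{ii}})$, with $t_1=\mathbf E[(1-\chi)\beta]$. Averaging with the other term and adding the penalty gives each statement.

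**Lemma A.1.** *If $\operatorname{rank}W\le2r$ and $\sigma\le2\delta^{1/4}$, then (2.3) holds, and*
$$\mathbf P\big(|\langle Z_i,W\rangle|>1\text{ or }M_W>1\big)=\tilde O(\sigma\delta),\qquad \mathbf E[\chi|\beta-\kappa|]=\tilde O(\sigma\delta). \tag{A.1}$$
*In particular, $\mathbf E|\beta-\chi|\le t_1+\tilde O(\delta)$.*

*Proof.* The case $W=0$ is immediate. Otherwise apply Lemma B.2(b,c) to $W/\sigma$ with $z=\delta^{1/4}\sqrt r$. The probability that $i$ is correct and $\max(|s_{ii}-\mu|,M_W)>\tau/2$ is
$$\tilde O\big(\varepsilon^2\delta^{-1/2}+\eta\sqrt\delta/r\big)=o(\min(\eta,1/r)).$$
For a correct pair outside this event, $\vartheta(\mu+\tau)\le\beta\le\vartheta(\mu-\tau)$. This proves (2.3).

Taking $z=1/\sigma$ gives the first part of (A.1). Outside that event, a wrong pair satisfies $|\beta-\kappa|\lesssim(|s_{ii}|+M_W)/B$. By Lemma B.2, the mean of this bound over wrong pairs is $\tilde O(\sigma/B)$. ∎

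**Lemma A.2.** *Under the same hypotheses, $\nabla\mathcal L(W)=aW-S_t+\Xi$, where $t=t(W)$ and*
$$\|\Xi\|_{(2r)}=\tilde O\big(\sigma(\delta^{1/4}+t)+\delta^{1/4}\sqrt r(t+\nu)+\delta^{-1/4}\sqrt r\varepsilon^2\big). \tag{A.2}$$
*In particular,*
$$\|\Xi\|_{(2r)}=\tilde O(\sqrt\delta+\delta^{1/4}\sqrt r\,t). \tag{A.3}$$

*Proof.* Let $\operatorname{rank}D\le2r$ and $\|D\|_F=1$. Let $q_j\propto e^{s_{ij}}$ be the softmax distribution on $J$. Then
$$\langle\nabla\mathcal L_1,D\rangle=\mathbf E\Big[\beta\sum_{j\in J}q_je_{ij}\Big]-\mathbf E[\beta e_{ii}].$$

*Positive pairs.* Let $\beta_i=\mathbf E[\beta\mid i]$, $w_i=\beta_i-\kappa\chi$, and $\bar w=\mathbf E|w_i|$. By (A.1), $\bar w\le t_1+\tilde O(\sigma\delta)$, and the last term is absent if $p=0$. We have
$$\frac1n\sum_i\beta_ix_iy_i^\top=t_1C+\kappa N+\frac1n\sum_iw_iZ_i .$$
Lemma B.1 therefore gives
$$\mathbf E[\beta e_{ii}]=\langle t_1C+N,D\rangle+\tilde O\big(\delta\sqrt r\nu+\bar w+\varepsilon\sqrt{r\bar w}+\sqrt r\varepsilon^2\big).$$

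*Negative pairs.* Interpolate between the uniform distribution on $J$ and $q$ by scaling the scores. The mean of $e_{ij}$ along this path has first derivative at most $M_WM_D$ in absolute value, and second derivative $O(M_W^2M_D)$. Hence
$$\sum_{j\in J}q_je_{ij}=\bar e+(\overline{se}-\bar s\bar e)+O\big(\min(M_W,M_W^2)M_D\big).$$
By Cauchy–Schwarz and Lemma B.2(b), the remainder has mean $\tilde O(\sigma^2+\sigma\sqrt\delta)$.

Consider the term $\bar e$. Since $|\beta-\vartheta(s_{ii})|\le M_W$, we have $\mathbf E(\beta-\beta_i)^2\le\mathbf EM_W^2=\tilde O(\sigma^2)$. Also $\mathbf E\bar e^2\lesssim\delta$. Thus
$$\mathbf E[\beta\bar e]=\frac n{n-1}\mathbf E[\beta_ix_i]^\top D\bar y-\frac{\mathbf E[\beta e_{ii}]}{n-1}+\tilde O(\sigma\sqrt\delta).$$
Lemma B.1(a) and Cauchy–Schwarz give $\|\mathbf E[\beta_ix_i]\|\lesssim\varepsilon+\sqrt{\bar w}$, so the first term is $O(\varepsilon^2+\varepsilon\sqrt{\bar w})$. The second only multiplies the contribution of the positive pairs by $1+O(1/n)$.

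Consider the covariance term. Replacing $\beta$ by $\chi$ costs at most
$$\mathbf E[|\beta-\chi|M_WM_D]=\tilde O\big(\sigma(t_1+\sqrt\delta)\big).$$
Here we used Lemma A.1 on the event $\{M_W\le\sigma\log^2n,\ M_D\le\log^2n\}$, and Lemma B.2(b) with Cauchy–Schwarz off it. Next, $\mathbf E|\bar s\bar e|\lesssim\sigma\delta$. Restoring the terms $j=i$ costs $O(n^{-2}\sum_i|s_{ii}e_{ii}|)=O(\sigma\varepsilon^2)$, because $\|y_i\|^2\lesssim d$. Lemma B.1(a) then gives $\mathbf E[\chi\,\overline{se}]=p\langle W,D\rangle+O(\sigma\varepsilon)$.

To obtain (A.2), collect the errors using $1\le\sqrt{\delta r}$ and $\varepsilon\sqrt{t_1}\le\delta^{1/4}t_1+\delta^{-1/4}\varepsilon^2$, together with $\varepsilon\lesssim\nu$ when $p>0$. Then (A.3) follows from $r\varepsilon^2\le\delta$. ∎

**Lemma A.3.** *Let $m=\lceil\sqrt\delta\,r\rceil$, and let $(u,u_1,\dots,u_m)$ and $(v,v_1,\dots,v_m)$ be orthonormal families. Put $\Delta_l=uv_l^\top+u_lv^\top$ and*
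$$H=\frac1{2m}\sum_{l=1}^m\nabla^2\mathcal L(W)[\Delta_l,\Delta_l].$$
*Then $H=\tilde O(a)$ for every $W$. Under the hypotheses of Lemma A.1, $H\le a+\tilde O(\delta^{1/4}+t)$.*

*Proof.* For fixed $(i,J)$, the second derivative in direction $D$ is the variance of $e_{ij}$ under the softmax distribution on $\{i\}\cup J$. Bound it by the second moment about $0$ for a wrong pair, and about $e_{ii}$ for a correct pair. The total variation distance from $q$ to the uniform distribution is $O(\min(1,M_W))$. So the variance is at most
$$\chi\,\overline{e^2}+O\big(\omega\,(M_D^2+e_{ii}^2)\big),\qquad \omega=|\beta-\chi|+\min(1,M_W)\le2.$$
For $D=\Delta_l$, Lemmas B.1(a) and B.2(b) give $\mathbf E[\chi\overline{e^2}]\le2p+O(\varepsilon)$ and $\mathbf E[\omega M_D^2]=\tilde O(\mathbf E\omega+\delta)$.

The diagonal term requires the average over $l$. This average of $e_{ii}^2$ is at most $2X_iY_i$ plus a symmetric term, where
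$$X_i=(u^\top x_i)^2,\qquad Y_i=\frac1m\sum_l(v_l^\top y_i)^2\lesssim\frac dm.$$
We have
$$X_iY_i\le\log^4n+(\log^2n)\,Y_i\mathbf 1\{Y_i>\log^2n\}+O(d/m)\,X_i\mathbf 1\{X_i>\log^2n\}.$$
Lemma B.2(a) gives $\mathbf E[\omega X_iY_i]=\tilde O(\mathbf E\omega+\varepsilon^2d/m)$, and $\varepsilon^2d/m\le\sqrt\delta$ by Assumption 2.2. Finally, $\mathbf E\omega\le2$ always, and $\mathbf E\omega=\tilde O(t+\delta^{1/4})$ under the hypotheses of Lemma A.1. ∎

### A.2 Proof of Theorem 2.1

**Step 1: second-order conditions.** At a second-order point, let $R=-\nabla\mathcal L(W)$ and let $c_1\ge\dots\ge c_r$ be the singular values of $W$. We claim that either $R=0$, or
$$W^\top R=0,\qquad RW^\top=0,\qquad \|R\|\le H\,c_{r-m+1}, \tag{A.4}$$
with $H$ as in Lemma A.3 for suitable families.

Suppose $\operatorname{rank}W<r$. Then one factor is rank deficient, say $G_1^\top f=0$ for a unit vector $f$. Perturb $(G_1,G_2)$ in the direction $(\gamma fu^\top,\gamma^{-1}fv^\top)$. The first-order change of $W$ is $\gamma uf^\top G_2$, and its second-order change is $uv^\top$. Letting $\gamma\to0$ in the Hessian condition gives $u^\top Rv\le0$ for all $u,v$. Hence $R=0$.

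Suppose $\operatorname{rank}W=r$ and $R\ne0$. Stationarity gives the first two identities of (A.4). The loss is invariant under $(G_1,G_2)\mapsto(TG_1,T^{-\top}G_2)$ for invertible $T$. We may therefore take the rows of the factors to be $\sqrt{c_l}u_l^\top$ and $\sqrt{c_l}v_l^\top$, where $u_l,v_l$ are the singular vectors of $W$.

Perturb row $l$ by the top singular vectors $u,v$ of $R$, which are orthogonal to those of $W$. The Hessian condition becomes
$$2\|R\|\le c_l\,\nabla^2\mathcal L(W)[\Delta_l,\Delta_l].$$
Averaging over the last $m$ indices proves (A.4).

In all cases, the first bound of Lemma A.3 gives
$$\langle R,W\rangle=0,\qquad \|R\|=\tilde O(a\sigma/\sqrt r). \tag{A.5}$$

**Step 2: growth outside a small ball.** Let $h=\delta^{1/4}$, $h_0=\delta^{3/8}$, $W_0=h_0C/\|C\|_F$, and $\mu_0=\langle W_0,C\rangle\asymp h_0\sqrt r$. Consider any $W$ of rank at most $r$ with $\|W-W_0\|_F>h$. Put
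$$D=\frac{W-W_0}{\|W-W_0\|_F},\qquad W_1=W_0+hD.$$
Lemmas A.1 and A.2 apply at $W_1$. With $t=t(W_1)$, (A.3) and $\|N\|_{(2r)}\lesssim\sqrt\delta$ give
$$\langle\nabla\mathcal L(W_1),D\rangle\ge a(h-h_0)-t\langle C,D\rangle-\tilde O(\sqrt\delta+\delta^{1/4}\sqrt r\,t).$$
There are two cases.

- If $\langle W_1,C\rangle\ge\mu_0/2$, then (2.3) gives $t\le1/r$, because $\mu_0\gg\tau+\log n$. All terms containing $t$ are then $\tilde O(\sqrt\delta)$.
- Otherwise, $-\langle C,D\rangle\ge\mu_0/(2h)\gtrsim\delta^{1/8}\sqrt r$. The terms containing $t$ then have a nonnegative sum.

In both cases,
$$\langle\nabla\mathcal L(W_1),D\rangle\ge ah/2. \tag{A.6}$$

Since $\mathcal L$ is convex in $W$, (A.6) shows that it is coercive on matrices of rank at most $r$. If such a $W$ came from a second-order point, convexity and (A.5) would give
$$\frac{ah}2\le\langle\nabla\mathcal L(W),D\rangle=\frac{\langle R,W_0\rangle}{\|W-W_0\|_F}\le\frac{\|R\|\sqrt r\,h_0}{\sigma/2}=\tilde O(ah_0).$$
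This is a contradiction. Hence every second-order point has $\sigma\le2\delta^{1/4}$, and Lemma A.1 proves (iii).

**Step 3: proof of (ii).** At a second-order point, Lemma A.2 gives
$$\tilde S:=aW+R=S_t-\Xi.$$
Take $\|\cdot\|_{(r)}$ norms and use (A.3) and (A.5). This gives $\sqrt r\,t=\tilde O(a\delta^{1/4})$, so
$$t\le a\sqrt\delta. \tag{A.7}$$

We next bound the last term of (A.2). If $t\ge\eta/4$, then $\varepsilon^2\lesssim\delta t$. If $t<\eta/4$, then (2.3) gives $\vartheta(\mu+\tau)\le1/2$, and therefore
$$\log(B-1)\le\mu+\tau\lesssim\sqrt r\,\sigma. \tag{A.8}$$
In that case $\sqrt r\varepsilon^2\lesssim\delta\sigma$. In both cases, (A.2) and (A.7) give $\|\Xi\|_{(r)}=o(a\sigma+\sqrt r(t+\nu))$.

Since $\langle\tilde S,W\rangle=a\sigma^2$, we have $a\sigma\le\|\tilde S\|_{(r)}$. It follows that
$$a\sigma\lesssim\sqrt r(t+\nu),\qquad\|\Xi\|_{(r)}=o(\sqrt r(t+\nu)). \tag{A.9}$$

The second bound of Lemma A.3 now gives $\|R\|\le(1+o(1))\,a\,c_{r-m+1}$. By (A.4), the nonzero singular values of $\tilde S$ are those of $aW$ together with those of $R$. As $m=o(r)$,
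$$\|\tilde S\|_{(r)}^2\le\sum_{l\le r}\max(ac_l,\|R\|)^2\le(1+o(1))\,a^2(\sigma^2+mc_{r-m+1}^2)=(1+o(1))\,a^2\sigma^2.$$
Finally,
$$\|aW-S_t\|_F^2-\|\mathrm{SVD}_r(S_t)-S_t\|_F^2=\|S_t\|_{(r)}^2-2a\langle W,S_t\rangle+a^2\sigma^2.$$
With $\tilde S$ in place of $S_t$, the right side is $o(a^2\sigma^2)$. By (A.9), this replacement costs $o(r(t+\nu)^2)$. This proves (ii).

**Step 4: proof of (i).** Coercivity gives a global minimizer and bounds $W$ along the flow. The flow conserves $G_1G_1^\top-G_2G_2^\top$, and
$$\|G_1G_1^\top\|_F^2+\|G_2G_2^\top\|_F^2=\|G_1G_1^\top-G_2G_2^\top\|_F^2+2\|W\|_F^2.$$
So every trajectory is bounded. A bounded gradient trajectory of a real-analytic function converges to a critical point (Łojasiewicz, 1984).

For a $C^1$ map with everywhere invertible Jacobian, the points whose iterates converge to a fixed point with a Jacobian eigenvalue of modulus greater than one form a null set (Lee et al., 2019). Apply this to the time-one map of the flow. Its Jacobian at a critical point is the exponential of minus the Hessian. Hence almost every trajectory converges to a second-order point. ∎

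### A.3 Proof of Corollary 3.1

If $t\ge\eta/4$, then $\nu=o(t)$. Otherwise (A.8) and (A.9) give $t+\nu\gtrsim a\log B/r$, and again $\nu=o(t)$. Since $tC$ has rank $r$, (2.2) implies
$$\|aW-tC\|_F^2\le2\langle aW-tC,N\rangle+o(rt^2)=o(rt^2).$$
Projecting onto the complement of the span of $P_r(G_k)$ shows that the left side is at least $t^2\rho_0^2\,r\,\mathrm{Err}_k$. ∎

### A.4 Proof of Theorem 3.1

By Lemma B.1(a), the sample cross-covariance is $\eta C+N+o(\eta+\nu)$ in operator norm. Lemma B.3 with $b=b_{\rm lin}$ gives the claim for the linearized loss.

For CLIP, put $b=t\rho/\nu\le b_{\rm lin}$, and let $g(b)=(b-b^{-3})_+$ with $g(0)=0$. Apply Lemma B.3 to $aW/\nu$ and $S_t/\nu$. Together with (A.9), it gives
$$\mathrm{Err}_k=\min(1,b^{-2})+o(1),\qquad \mu\pm\tau=\frac\ell\Lambda\big(g(b)+o(1+b)\big).$$
Multiplying (2.3) by $\rho/\nu$ gives
$$(1-o(1))\,b_{\rm lin}\vartheta(\mu+\tau)\le b\le b_{\rm lin}\vartheta(\mu-\tau)+o(\Lambda). \tag{A.10}$$

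Fix any sequence of data sets in the good events, and any sequence of second-order points. Pass to a subsequence on which $b$, $b_{\rm lin}$ and $b_\Lambda$ converge in $[0,\infty]$, with limits $b^*$, $b_1$ and $b_2\ge1$. Then $b^*\le b_1$, $\Lambda\to g(b_2)$, and $\ell\to\infty$.

Suppose $b^*>b_2$. Then $\Lambda$ is bounded and $g(b^*)>g(b_2)$. Hence eventually $\mu-\tau\ge(1+c)\ell$ for some $c>0$. The upper bound in (A.10) gives $b\le e^{-c\ell}+o(1)\to0$, a contradiction.

Suppose instead that $\min(b_1,b_2)>\max(1,b^*)$. Then $g(b^*)<g(b_2)$, so eventually $\mu+\tau\le(1-c)\ell$ for some $c>0$. The lower bound in (A.10) gives
$$b\ge\frac{1-o(1)}{b_{\rm lin}^{-1}+O(e^{-c\ell})}.$$
Thus $b^*\ge b_1$, again a contradiction.

It follows that $\max(1,b^*)=\max(1,\min(b_1,b_2))$, which proves the formula. ∎

### A.5 Proof of Corollary 3.2

Here $b_{\rm lin}\to\infty$ and $\Lambda\to0$, so Theorem 3.1 gives both errors.

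By (A.1) and (A.7), $(\eta-o(1))\vartheta(\mu+2)\le t=o(1)$. Hence $\mu\to\infty$. By the Hanson–Wright inequality, a fresh score differs from its mean by more than $1$ with probability at most $2e^{-c/\sigma}$. This is smaller than every power of $1/n$, since $\sigma\le2\delta^{1/4}$. The mean is $\mu$ for the true caption and $0$ for the others. A union bound completes the proof. ∎

## B Auxiliary Results

We use the Hanson–Wright inequality (Vershynin, 2018, Theorem 6.2.1). If $\zeta$ has independent centered coordinates with bounded sub-Gaussian norms, then with probability at least $1-2e^{-u}$,
$$|\zeta^\top F\zeta-\mathbb E\zeta^\top F\zeta|\lesssim\|F\|_F\sqrt u+\|F\|u.$$

**Lemma B.1.** *With probability $1-o(1)$, the following hold, together with their analogues for $y$.*

*(a) If $I$ is $[n]$ or the set of wrong pairs, then $\|n^{-1}\sum_Ix_i\|\lesssim\varepsilon$ and $\|n^{-1}\sum_I(x_ix_i^\top-\mathrm{Id})\|\lesssim\varepsilon$. Also $\|N\|\lesssim\nu$ and $\|n^{-1}\sum_{\rm correct}Z_i\|\lesssim\sqrt\eta\,\varepsilon$.*

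*(b) For every $I\subset[n]$, $\|\sum_Ix_ix_i^\top\|\lesssim d+|I|\log n$.*

*(c) For every $w\in[-1,1]^n$, with $\bar w=n^{-1}\sum_i|w_i|$,*
$$\Big\|\frac1n\sum_iw_iZ_i\Big\|_{(2r)}=\tilde O\big(\bar w+\varepsilon\sqrt{r\bar w}+\sqrt r\varepsilon^2\big).$$

*Proof.* Each observed pair shares an underlying draw with at most two others. The pairs therefore split into three classes, each consisting of independent pairs. Fix $I$, $D$ and a choice of signs. Applying Hanson–Wright to each class gives, with probability at least $1-6e^{-u}$,
$$\Big|\sum_{i\in I}\pm\langle Z_i,D\rangle\Big|\lesssim\|D\|_F\sqrt{|I|u}+\|D\|u. \tag{B.1}$$
The same bound holds with $x_ix_i^\top-\mathrm{Id}$ in place of $Z_i$. Nets of the unit spheres give the matrix bounds in (a) with $u\asymp d$. They give (b) with $u\asymp d+|I|\log n$ and a union bound over $I$. The bound on the means is the usual sub-Gaussian one.

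For (c), the set $\{\operatorname{rank}D\le j,\ \|D\|\le1\}$ has a $1/4$-net in operator norm of size $e^{O(jd)}$. A difference of two elements splits into two matrices of rank at most $j$, each with norm at most that of the difference. So the supremum of a linear functional over this set is at most twice its maximum over the net.

Take $u\asymp jd+|I|\log n$ in (B.1), and a union bound over the net, $j$, $I$ and the signs. For $M=\sum_I\pm Z_i$, this bounds $\sum_{l\le j}\lambda_l(M)$ and yields
$$\lambda_j(M)\lesssim\sqrt{|I|d}+d+\frac{|I|\log n}{\sqrt j}.$$
Summing squares over $j\le2r$ proves (c) for $w\in\{0,\pm1\}^n$. For general $w$, write $|w_i|=\int_0^1\mathbf 1\{|w_i|>s\}\,ds$ and use the concavity of the bound in $\bar w$. ∎

**Lemma B.2.** *On the event of Lemma B.1, the following hold for all matrices $F,D$ of Frobenius norm at most one, and also with the modalities exchanged.*

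*(a) $\max_i\|x_i\|^2\lesssim d$ and $\mathbf E[\|Fx_i\|^2\mathbf 1\{\|Fx_i\|>\log n\}]\lesssim\varepsilon^2$.*

*(b) $\mathbf E[M_D^2\mathbf 1\{M_D>\log^2n\}]\lesssim\delta$ and $\mathbf E\bar e^2\lesssim\delta$. For $z\ge\log^2n$,*
$$\mathbf P(i\text{ correct},\ M_D>z)=\tilde O(\varepsilon^2+\eta\delta/z^2).$$

*(c) If $\operatorname{rank}D\le2r$, then $\mathbf E|\langle Z_i,D\rangle|=\tilde O(1)$. For $z\ge\delta^{-1/5}$,*
$$\mathbf P(|\langle Z_i,D\rangle|>z)=\tilde O\big(\varepsilon^2(\sqrt r/z+r/z^2)\big).$$

*Proof.* (a) The first bound is Lemma B.1(b) for singletons. For $I=\{i:\|Fx_i\|>\log n\}$, the same lemma gives
$$|I|\log^2n\le\sum_I\|Fx_i\|^2\lesssim d+|I|\log n.$$
So the sum is $O(d)$.

(b) Let $\alpha_i=\|D^\top x_i\|$, and bound the maximum over $J$ by a sum. If $\alpha_i\le\log n$, part (a) for $y$ gives
$$\mathbf E[M_D^2\mathbf 1\{M_D>\log^2n\}\mid i]\lesssim B\varepsilon^2\alpha_i^2.$$
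For the other indices, this conditional mean is $O(B\alpha_i^2)$. By (a), these indices contribute $O(B\varepsilon^2)$ in total and form a fraction $O(\varepsilon^2)$ of $[n]$. This proves the first bound and, by Markov's inequality, the last.

Given $i$, the variable $\bar e$ has mean $(nx_i^\top D\bar y-e_{ii})/(n-1)$ and variance $O(\alpha_i^2/B)$. Hence $\mathbf E\bar e^2\lesssim\varepsilon^2+1/B$.

(c) The first claim is Lemma B.1(c) with $w_i=\operatorname{sign}\langle Z_i,D\rangle$. For the second, keep these signs only on the event in question, and call its probability $\varphi$. Then $z\varphi=\tilde O(\varphi+\varepsilon\sqrt{r\varphi}+\sqrt r\varepsilon^2)$. Absorb the first term on the right and solve for $\varphi$. ∎

**Lemma B.3.** *Under the assumptions of Theorem 3.1, the following holds with probability $1-o(1)$, uniformly in $b\ge0$. Suppose $\|M-bU_1^*U_2^{*\top}-N/\nu\|=o(1+b)$, and a positive multiple $V$ of $G_1^\top G_2$ satisfies*
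$$\|V-M\|_F^2\le\|\mathrm{SVD}_r(M)-M\|_F^2+o(r(1+b)^2).$$
*Then $\mathrm{Err}_k=\min(1,b^{-2})+o(1)$ and $\langle V,U_1^*U_2^{*\top}\rangle=r\,(g(b)+o(1+b))$.*

*Proof.* Choose coordinates in which both $U_k^*$ are the first $r$ axes, and let $\Pi$ project onto these axes. Put $q(b)=1-\min(1,b^{-2})$. Let $s(b)=b+1/b$ for $b>1$ and $s(b)=2$ otherwise. Then $g=sq$.

*Gaussian reduction.* Write $nN=X^\top Y$, and split $X=(X_1,X_2)$ and $Y=(Y_1,Y_2)$ after $r$ columns. The blocks $X_2,Y_2$ are standard Gaussian, independent of each other and of $(X_1,Y_1)$. Hence
$$X_2^\top Y=\Gamma'(Y^\top Y)^{1/2},\qquad X_1^\top Y_2=(X_1^\top X_1)^{1/2}\Gamma'',$$
for independent standard Gaussian matrices $\Gamma',\Gamma''$. Both Gram matrices equal $pn(\mathrm{Id}+o(1))$. By (B.1) and a net, $\|X_1^\top Y_1\|\lesssim\sqrt{nr}=o(\sqrt{nd})$. After filling in an independent Gaussian corner, we get $N/\nu=\Gamma/\sqrt d+o(1)$ in operator norm, where $\Gamma$ is a standard Gaussian $d\times d$ matrix.

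*Upper bound.* Uniformly over unit vectors $u,v$,
$$u^\top\Gamma v/\sqrt d\le\|\Pi^\perp u\|+\|\Pi^\perp v\|+o(1).$$
To see this, restrict to $\|\Pi^\perp u\|\le z$ and $\|\Pi^\perp v\|\le z'$. By the Sudakov–Fernique inequality, the expected supremum of $u^\top\Gamma v$ is at most the sum of the Gaussian widths of these two sets. That sum is at most $(z+z')\sqrt d+2\sqrt r$. Gaussian concentration and a grid of values $z,z'$ give the claim.

With $\alpha=\|\Pi u\|$, $\alpha'=\|\Pi v\|$ and $\gamma=u^\top\Pi v$, it follows that
$$u^\top Mv\le b\gamma+\sqrt{1-\alpha^2}+\sqrt{1-\alpha'^2}+o(1+b). \tag{B.2}$$
Here $|\gamma|\le\alpha\alpha'\le(\alpha^2+\alpha'^2)/2$, and $z\mapsto bz/2+\sqrt{1-z}$ is strictly concave. So the main term of (B.2) has maximum $s(b)$, attained only at $\alpha^2=\alpha'^2=\gamma=q(b)$. After division by $1+b$, it extends continuously to $b=\infty$, still with a unique maximizer. By compactness, near-maximizers are close to this point uniformly in $b$.

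*Lower bound.* We use block reduction, as in Bloemendal and Virág (2016). The leading $r\times r$ block of $\Gamma/\sqrt d$ has norm $o(1)$. The two off-diagonal blocks have all singular values $1+o(1)$. Rotate the last $d-r$ coordinates on each side so that these blocks become $(\mathrm{Id}_r,0)$ and its transpose, up to $o(1)$. The remaining block is still standard Gaussian, so the procedure can be repeated.

For any fixed $L$, this produces a compression of $M$ equal to $T_L\otimes\mathrm{Id}_r+o(1+b)$. Here $T_L$ is the adjacency matrix of a path on $L$ vertices, with $b$ added to its first diagonal entry. Test $T_L$ on $(1,z,z^2,\dots)$ with $z=\min(1,1/b)$. Its top eigenvalue is then at least $s(b)-o(1)$ as $L\to\infty$.

This eigenvalue and $s(b)$ are both $1$-Lipschitz in $b$ and within $2$ of $b$. The bound is therefore uniform after division by $1+b$. Hence $\lambda_r(M)\ge s(b)-o(1+b)$.

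*Conclusion.* Write $V=\sum_{l\le r}c_lu_lv_l^\top$ with $c_l\ge0$, where $(u_l)$ and $(v_l)$ are orthonormal bases of the spans of $P_r(G_1)$ and $P_r(G_2)$. Let $s'=\|M\|=s(b)+o(1+b)$ and $m_l=u_l^\top Mv_l\le s'$. The hypothesis and the lower bound give
$$\sum_l(c_l-s')^2+2\sum_lc_l(s'-m_l)=rs'^2-\big(2\langle V,M\rangle-\|V\|_F^2\big)=o(r(1+b)^2).$$
Both sums are nonnegative, and $s'\asymp1+b$. Thus $m_l=s(b)+o(1+b)$ for all but $o(r)$ indices.

For those indices, (B.2) forces each of $\|\Pi u_l\|^2$, $\|\Pi v_l\|^2$ and $u_l^\top\Pi v_l$ to equal $q(b)+o(1)$. Averaging the first two gives $\mathrm{Err}_k$. The third, together with the bound on $\sum_l(c_l-s')^2$ and Cauchy–Schwarz, gives $\langle V,\Pi\rangle=r\,(s(b)q(b)+o(1+b))$. ∎
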